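# Mass Deletion without Densification via Random Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a deleted vertex by a weighted clique on its neighbors preserves the random walk on the remaining vertices, but it makes the graph denser. Mishra, Naamad, Wagner and Zhang sparsify this clique to support deletion in nearest neighbor indices. Their hitting time guarantee covers one deletion and needs quadratically many samples. We ask whether the walk can survive any number of deletions when no degree is allowed to grow, and we show that it can. The rule is to pair up the edges of the deleted vertex at random and splice each pair. Suppose an $n$-vertex multigraph has even degrees and all effective resistances at most $c\varepsilon^2/\log n$. Then along any fixed deletion sequence, with high probability, all commute times stay within a factor $1\pm\varepsilon$ of their values under exact clique patching. All hitting times stay within $3\varepsilon$ times the largest one. The threshold $\varepsilon^2/\log n$ for preserving resistances is optimal up to a constant among all local rules that add linearly many edges.

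## 1 Introduction

We study *mass deletion* in a graph. Vertices are removed one at a time, possibly until only two are left. After each removal we may add a few edges between the former neighbors of the removed vertex, and the goal is to keep the random walk on the survivors as it was. The problem comes from graph-based nearest neighbor indices such as HNSW [MY20]. Mishra, Naamad, Wagner and Zhang [MNWZ25] model search in these indices by a random walk, and propose hitting times as the statistic that deletion should preserve.

There are two exact solutions. One can keep the deleted vertex as a tombstone, which frees no memory. One can also apply the star–mesh transform, which turns a vertex of degree $k$ into a clique. The `SPatch` algorithm of [MNWZ25] sparsifies this clique. Their experiments delete 80% of the points and keep $O(k)$ edges per deletion. Their theorem treats a single clique and applies only with $\Omega(k^2)$ samples [MNWZ25, Remark 4.6].

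A better sparsifier of the clique does not close this gap. Suppose vertices are deleted in random order and each patch has $\alpha k$ edges, counted with multiplicity. A deletion from a graph with $j$ vertices multiplies the expected number of edges by about $1-2(1-\alpha)/j$. When $n'$ of the $n$ vertices remain, the average degree has therefore grown by a factor of about $(n/n')^{2\alpha-1}$. Avoiding this growth requires $\alpha\le 1/2$, and $k/2$ edges cannot even connect $k>2$ distinct neighbors. We ask:

> Can patches of $k/2$ edges, which leave every degree unchanged, preserve hitting times through any number of deletions?

**Our results.** They can, provided the largest effective resistance $\rho$ of the initial graph is small. Our rule, `MPatch`, joins the loose edge ends left by the deleted vertex along a uniformly random perfect matching. It takes $O(k)$ time, uses no weights, and never rebuilds the graph.

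- If $\rho\le c\varepsilon^2/\log n$, then resistances, commute times and hitting times are preserved at every step of any fixed deletion sequence (Theorem 4.2). For expanders, and for lattices of dimension at least three with repeated edges, degree $O(\varepsilon^{-2}\log n)$ suffices.
- No local rule with $O(k)$ edges per patch preserves resistances under an asymptotically weaker bound on $\rho$, even if it may choose weights (Theorem 4.3).
- With one more logarithm in the hypothesis, the whole Laplacian is preserved spectrally (Theorem 4.4).

A weighted graph can be brought into this form once, at construction time (Corollary 4.5).

**Table 1.** Patching rules with random walk guarantees, for a deleted vertex of degree $k$.

| Method | Patch size | Deletions covered | Order | Needs small $\rho$ |
|---|---|---|---|---|
| Star–mesh | $\binom k2$ | all | any | no |
| `SPatch`, as analyzed | $\Omega(k^2)$ samples | one | n/a | no |
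| Kyng–Sachdeva [KS16] | $k$ | all | random | no |
| `MPatch` (this paper) | $k/2$ | all | any fixed | yes |

## 2 Related Work

**Deletion in Graph Indices.** Practical indices repair the neighborhood of a deleted point using distances [SSKS21]; see [MNWZ25] for a comparison. Splicing pairs of edges at a vertex is the classical splitting-off operation, and suitably chosen pairs preserve edge connectivity [Mad78]. Pairing up the neighbors of a departing node is also used in the Dynamic Exploration Graph (see [MNWZ25, Appendix E.6]) and in peer-to-peer networks [LS03, CDG07]. The peer-to-peer analyses rely on the network being a random regular graph. So the operation is old. Our contribution is its analysis on a given graph under arbitrarily many deletions.

**Sparsified Gaussian Elimination.** The closest analysis is that of Kyng and Sachdeva [KS16]. They split each edge into $O(\varepsilon^{-2}\log^2 n)$ copies, eliminate vertices in random order, and replace a star of $k$ edges by $k$ sampled edges. The guarantee holds on every graph, but the number of edges need not fall as vertices disappear. We borrow their averaging over a random order, and our proof of Theorem 4.4 follows theirs. The single logarithm in Theorem 4.2 comes from a different argument.

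The closest rule is the unbiased, degree-preserving elimination of Cohen et al. [CKK+18] for Eulerian digraphs. Their algorithm chooses which vertices to eliminate and periodically sparsifies the whole graph. The dynamic vertex sparsifiers of [DGGP19] allow richer updates, but they store walks through the eliminated vertices.

**Mirror Models.** Fixing a random pairing of the edges at each vertex and following the resulting trails gives a Lorentz mirror model. Elboim, Gloria and Hernández [EGH25] prove diffusion for superpolynomial times on $\mathbb Z^d$, $d\ge4$, with sparse mirrors. Lefevere and Tasaki [LT26] study transport in a hierarchical model with uniform matchings. With two survivors, our theorem is an Ohm's law for uniform pairings on general graphs of small resistance (Remark 4.6).

## 3 Preliminaries

**Graphs and Walks.** Graphs are undirected, with weights $w(x,y)$ and degrees $\deg(x)=\sum_y w(x,y)$. The walk moves from $x$ to $y$ with probability $w(x,y)/\deg(x)$. In a *multigraph* every edge has weight one, and a loop adds two to $w(x,x)$. We write $L_H$ for the Laplacian of $H$, which ignores loops. For connected $H$, the effective resistance and its maximum are
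$$R_H(u,v)=(e_u-e_v)^\top L_H^\dagger(e_u-e_v),\qquad \rho(H)=\max_{u,v}R_H(u,v).$$
The hitting time from $u$ to $v$ is $h_H(u,v)$, and $h_{\max}(H)$ is the largest hitting time. Tetali's formula [Tet91] states that
$$h_H(u,v)=\tfrac12\sum_x\deg(x)\big(R_H(u,v)+R_H(v,x)-R_H(u,x)\big).\tag{1}$$
In particular, the commute time $h_H(u,v)+h_H(v,u)$ equals $\operatorname{vol}(H)R_H(u,v)$, where $\operatorname{vol}(H)=\sum_x\deg(x)$.

**Exact Deletion.** The star–mesh transform removes $p$ and adds $w(x,p)w(p,y)/\sum_{a\ne p}w(p,a)$ to $w(x,y)$ for all $x,y\neq p$, including $x=y$. Let $G/S$ be the result of applying it to every vertex of $S$. The walk on $G/S$ is the walk on $G$ with its visits to $S$ skipped. Degrees and resistances of survivors are the same in $G/S$ as in $G$. The Laplacian is the Schur complement: $g^\top L_{G/S}\,g$ is the minimum of $\tilde g^\top L_G\tilde g$ over all extensions $\tilde g$ of $g$ to $S$.

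## 4 `MPatch`: Vertex Deletion via Degree Preserving Random Matchings

Let $G$ be a multigraph with even degrees. Doubling every edge achieves this without changing the walk.

**Algorithm 1.** `MPatch`$(G,p)$

1. Discard the loops at $p$. Let $pa_1,\dots,pa_k$ be its other edges, where the $a_i$ need not be distinct.
2. Draw a uniformly random perfect matching $\sigma$ of $\{1,\dots,k\}$.
3. Remove $p$ and its edges, and add an edge $a_ia_j$ for each pair $ij\in\sigma$.

If each edge end stores a pointer to the opposite end, this takes $O(\deg p)$ time. Every survivor keeps its degree, so a $d$-regular graph with $n'$ survivors has exactly $dn'/2$ edges.

**Lemma 4.1.** *The distribution of the graph $G_S$ obtained by deleting a set $S$ with `MPatch` does not depend on the order of the deletions.*

The proof is in Appendix C. Our main result compares $G_S$ with $G/S$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le1/2$, and let $G$ be a connected $n$-vertex multigraph with even degrees and*
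$$\rho(G)\le c\,\varepsilon^2/\log n.$$
*Fix a sequence of at most $n-2$ distinct vertices and delete them with `MPatch`. With probability at least $1-n^{-2}$, for every prefix $S$ of the sequence, $G_S$ is connected and all $u,v\notin S$ satisfy*
$$|R_{G_S}(u,v)-R_G(u,v)|\le\varepsilon R_G(u,v),\qquad |h_{G_S}(u,v)-h_{G/S}(u,v)|\le3\varepsilon\, h_{\max}(G/S).$$
*Consequently, every commute time in $G_S$ is within a factor $1\pm\varepsilon$ of its value in $G/S$.*

A $d$-regular graph whose walk has spectral gap $\beta$ has $\rho\le2/(\beta d)$. Expansion is not required, however. A torus with every edge repeated $N$ times has $\rho=O(1/N)$ in dimension at least three, and $\rho=O(\log n/N)$ in dimension two [CRR+96].

The proof is in Appendix B. By Lemma 4.1 we may assume that the order is random. We measure the error of a patch against the whole graph, which connects the neighbors of $p$ well even though the patch does not. A direct martingale bound then loses one logarithm because each part of the graph is rewired about $\log n$ times, and a second one in the union bound.

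To avoid the first loss, we replace the quadratic energy of an edge by $\varphi(x)=\log\cosh x$. With $y=\tanh x$ and $y'=\tanh x'$,
$$\varphi(x-x')=\varphi(x)+\varphi(x')+\log(1-yy').\tag{2}$$
Splicing two edges thus changes the energy by about $-yy'-\frac12(yy')^2$. The first term is noise. The second is a negative drift proportional to the variance of that noise, and it keeps the fluctuations from accumulating.

We next show that the threshold cannot be improved. A *local rule with budget $\alpha$* is a possibly randomized procedure that sees the subgraph induced on $p$ and its neighbors. It removes $p$ and adds at most $\alpha\deg(p)$ edges of arbitrary positive weights between those neighbors. `MPatch` has budget $1/2$.

**Theorem 4.3.** *For every $\alpha>0$ there are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0(\alpha,\varepsilon)$. For every local rule with budget $\alpha$, there are a connected even-degree multigraph on at most $n$ vertices with $\rho\le C\varepsilon^2/\log n$, and a deletion sequence, on which the rule changes some resistance by a factor outside $[1-\varepsilon,1+\varepsilon]$ with probability at least $1/2$.*

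A slightly stronger hypothesis gives spectral approximation, and so also preserves cuts and the spectral gap of $G/S$.

**Theorem 4.4.** *In the setting of Theorem 4.2, suppose $\rho(G)\le c\,\varepsilon^2/\log^2n$. With probability at least $1-n^{-2}$, every prefix $S$ satisfies*
$$(1-\varepsilon)L_{G/S}\preceq L_{G_S}\preceq(1+\varepsilon)L_{G/S}.$$

**From Weighted Graphs to Multigraphs.** For weighted graphs, it suffices to run the weight-proportional sampler of [MNWZ25] once on the whole graph, before any deletion.

**Corollary 4.5.** *Let $G=(V,E,w)$ be connected and loopless, with stationary distribution $\pi$, and let $0<\varepsilon\le 1/2$. Draw $m=\lceil C\varepsilon^{-2}h_{\max}(G)\log n\rceil$ edges independently with probabilities proportional to their weights, where $C$ is a large absolute constant. Let $H$ contain two unit copies of each draw, and apply `MPatch` to $H$ along a fixed sequence of at most $n-2$ vertices. With probability at least $1-2n^{-2}$, for every prefix $S$ the graph $H_S$ has at most $3m\,\pi(V\setminus S)$ edges, and all $u,v\notin S$ satisfy*
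$$|h_{H_S}(u,v)-h_{G/S}(u,v)|=O(\varepsilon)\,h_{\max}(G/S).$$

The last three results are proved in Appendix C.

**Remark 4.6.** If only $u$ and $v$ survive, then $1/R_{G_S}(u,v)$ is the number of edges between them. So under random pairings at all other vertices, the number of trails joining $u$ to $v$ is $(1\pm\varepsilon)/R_G(u,v)$ with high probability. On a torus of dimension at least three with even edge multiplicity $N$, this holds up to $\exp(\Omega(\varepsilon^2N))$ vertices.

## 5 Conclusion

On graphs of small resistance, a random matching can replace the star–mesh clique through any number of deletions, and the resistance threshold is optimal up to a constant. Like the hitting time theorem of [MNWZ25], our results concern an undirected walk with fixed weights. They make no claim about recall or about the query-dependent softmax walk. The deletion sequence must be independent of the random matchings, the constants are far from practical, and we report no experiments. We leave open whether Theorem 4.4 holds with a single logarithm.

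# Appendix

**Roadmap.** Appendix A lists the standard facts we use. Appendix B proves Theorem 4.2. Appendix C proves the remaining statements.

## A More Preliminaries

### A.1 Notations

Logarithms are natural, and $\zeta_1,\zeta_2,\dots$ are independent uniform signs. We orient the edges arbitrarily. A flow assigns a real number to each edge, with the sign reversed when the edge is read backwards. Loops carry no flow. The gradient $\nabla g$ has value $g(x)-g(x')$ on an edge from $x$ to $x'$. If a flow $\xi$ has net outflow vector $b$, then $\langle\nabla g,\xi\rangle=\langle g,b\rangle$.

### A.2 Useful Inequalities

**Lemma A.1** (Thomson and Dirichlet principles). *In a connected multigraph $H$, the least value of $\|\xi\|^2$ over flows with net outflow $b\perp\mathbf 1$ is $b^\top L_H^\dagger b$. Every $g$ satisfies $\|\nabla g\|^2\ge(g(u)-g(v))^2/R_H(u,v)$. In particular, every vertex has at least $1/\rho(H)$ non-loop edges.*

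**Lemma A.2** (see [Tro12]). *On symmetric matrices, $\operatorname{tr}\exp$ is convex and monotone, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, and*
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_q\zeta_qA_q\Big)\le\operatorname{tr}\exp\Big(A+\tfrac12\sum_qA_q^2\Big).$$
*Suppose independent positive semidefinite matrices of dimension at most $n$ have norms at most $b$ and means summing to $I$. For $\varepsilon\le 1$, their sum is within $\varepsilon$ of $I$ in norm, except with probability $2ne^{-\varepsilon^2/(3b)}$.*

**Lemma A.3** (Hypercontractivity, see [OD14]). *If $Z=\sum_{i<j}w_{ij}\zeta_i\zeta_j$ and $1<a\le b$, then $\|Z\|_b\le\frac{b-1}{a-1}\|Z\|_a$.*

**Lemma A.4.** *The function $\varphi=\log\cosh$ satisfies*
$$\tfrac12\tanh^2x\le\tfrac12x\tanh x\le\varphi(x)\le\tfrac12x^2,\qquad \varphi(x)\ge\tfrac12(1-\tanh^2x)\,x^2,$$
*and $\varphi(x+x')\le\varphi(x)+x'\tanh x+x'^2/2$. Also, $\log(1-x)\le-x-x^2/3$ for $|x|\le1/2$.*

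*Proof.* The derivative $\varphi'=\tanh$ is concave on $[0,\infty)$. The second derivative $\varphi''=1-\tanh^2$ is at most one and decreases in $|x|$. Integration gives the claims about $\varphi$. The last claim follows from the Taylor series. ∎

## B Hitting Times under Mass Deletion

### B.1 Sums over a Random Matching

Let $k\ge4$ be even and let $\sigma$ be a uniform perfect matching of $\{1,\dots,k\}$. Given elements $K_{ij}=K_{ji}$ of a finite-dimensional real vector space, put
$$X=\sum_{ij\in\sigma}K_{ij},\qquad\text{so that}\qquad\mathbb EX=\frac1{k-1}\sum_{i<j}K_{ij}.$$
We reduce $X$ to a sum with independent signs by a switching argument, in the spirit of the method of exchangeable pairs [MJC+14].

**Lemma B.1.** *Order $\{1,\dots,k\}$ uniformly at random and cut it into $\lfloor k/4\rfloor$ consecutive quadruples, with at most one pair left over. For the $q$-th quadruple $(i,j,i',j')$, let $\Gamma_q=K_{ij}+K_{i'j'}-K_{ij'}-K_{i'j}$. Then every convex $\Phi$ satisfies*
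$$\mathbb E\,\Phi(X-\mathbb EX)\le\mathbb E\,\Phi\Big(2\sum_q\zeta_q\Gamma_q\Big).$$

*Proof.* Realize $\sigma$ as the consecutive pairs of the ordering. Given $\sigma$, each of $ij$ and $i'j'$ is uniform in $\sigma$. Each of $ij'$ and $i'j$ is uniform among the $k(k-2)/2$ pairs outside $\sigma$. Hence
$$\mathbb E[\Gamma_q\mid\sigma]=\frac4kX-\frac{4\big((k-1)\mathbb EX-X\big)}{k(k-2)}=\frac{4(k-1)}{k(k-2)}(X-\mathbb EX).$$
Since $4\lfloor k/4\rfloor\ge k-2$, we get $X-\mathbb EX=\beta\,\mathbb E[\sum_q\Gamma_q\mid\sigma]$ for a number $\beta\in(0,2]$.

Swapping $j$ and $j'$ in one quadruple negates its $\Gamma_q$ and preserves the law of the ordering. So $\sum_q\Gamma_q$ has the law of $\sum_q\zeta_q\Gamma_q$. Now apply Jensen's inequality. We may then raise $\beta$ to $2$, because $\beta\mapsto\mathbb E\Phi(\beta\sum_q\zeta_q\Gamma_q)$ is even and convex. ∎

**Lemma B.2.** *If the $K_{ij}$ are real and $|K_{ij}|\le1/4$, then $\log\mathbb Ee^X\le\mathbb EX+\frac{180}k\sum_{i<j}K_{ij}^2$.*

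*Proof.* The pairs $ij'$ and $i'j$, together with any leftover pair, form a second uniform matching $\sigma'$. By Lemma B.1 and Cauchy–Schwarz,
$$\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^{2\sum_q\Gamma_q^2}\le\mathbb Ee^{8\sum_\sigma K_{ij}^2+8\sum_{\sigma'}K_{ij}^2}\le\mathbb Ee^{16\sum_\sigma K_{ij}^2}\le\mathbb E\prod_{ij\in\sigma}(1+32K_{ij}^2).$$
Any $s$ given disjoint pairs all lie in $\sigma$ with probability $1/((k-1)(k-3)\cdots(k-2s+1))$. These are the $s$ largest of the $k/2$ factors of $(k-1)!!$, and $(k-1)!!\ge(k/2)!\ge(k/(2e))^{k/2}$. So the probability is at most $(2e/k)^s$. Expanding the product bounds its expectation by $\prod_{i<j}(1+64eK_{ij}^2/k)$, and $64e<180$. ∎

**Lemma B.3.** *Let $z_1,\dots,z_k$ be vectors with $\sum_iz_i=0$ and $\|z_i\|^2\le r$. Put $\Sigma=\sum_iz_iz_i^\top$.*

*(a) Let $\Delta=\sum_{ij\in\sigma}(z_i-z_j)(z_i-z_j)^\top-\Sigma$. Then $\mathbb E\Delta=\Sigma/(k-1)$, and for symmetric $A$ and real $s$,*
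$$\mathbb E\operatorname{tr}\exp\big(A+s(\Delta-\mathbb E\Delta)\big)\le\operatorname{tr}\exp(A+32s^2r\Sigma).$$

*(b) Let $\theta_1,\dots,\theta_k$ be reals with sum zero, and suppose $\nu:=r\sum_i\theta_i^2\le1/512$. Then $U=\sum_{ij\in\sigma}(\theta_jz_i+\theta_iz_j)$ satisfies $\mathbb Ee^{\|U\|^2}\le e^{258\nu}$.*

*Proof.* For a quadruple, write $x=z_i-z_{i'}$ and $x'=z_j-z_{j'}$. Both have squared norm at most $4r$.

(a) Take $K_{ij}=-(z_iz_j^\top+z_jz_i^\top)$. Then $X=\Delta$, and the mean follows from $\sum_i z_i=0$. We have $\Gamma_q=-(xx'^\top+x'x^\top)$, so
$$\Gamma_q^2\preceq2\|x'\|^2xx^\top+2\|x\|^2x'x'^\top\preceq16r\sum_{l\in\{i,j,i',j'\}}z_lz_l^\top.$$
Thus $\sum_q\Gamma_q^2\preceq16r\Sigma$ for every ordering. Apply Lemmas B.1 and A.2.

(b) Here $\mathbb EU=-\frac1{k-1}\sum_i\theta_iz_i$, so $\|\mathbb EU\|^2\le\nu$. Also $\Gamma_q=(\theta_j-\theta_{j'})x+(\theta_i-\theta_{i'})x'$, so $\sum_q\|\Gamma_q\|^2\le16\nu$. Fix the ordering and let $g$ be a standard Gaussian vector. Then
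$$\mathbb E_\zeta e^{8\|\sum\zeta_q\Gamma_q\|^2}=\mathbb E_g\mathbb E_\zeta e^{4\sum\zeta_q\langle g,\Gamma_q\rangle}\le\mathbb E_ge^{8\sum\langle g,\Gamma_q\rangle^2}=\det\Big(I-16\sum_q\Gamma_q\Gamma_q^\top\Big)^{-1/2}\le e^{256\nu}.$$
The last step uses $256\nu\le1/2$ and $(1-a)^{-1/2}\le e^a$ on $[0,1/2]$. Lemma B.1 now gives $\mathbb Ee^{2\|U-\mathbb EU\|^2}\le e^{256\nu}$. Finally, $\|U\|^2\le2\nu+2\|U-\mathbb EU\|^2$. ∎

### B.2 One Deletion

In this subsection, $H$ is a connected even-degree multigraph with between $3$ and $n$ vertices and $\rho(H)\le r\le1/4$. The graph $H'$ results from deleting $p$ with `MPatch`. By Lemma A.1, $k\ge1/r\ge4$.

Let $\bar a=\frac1k\sum_ie_{a_i}$. The Laplacian of the star at $p$ splits as
$$\sum_i(e_{a_i}-e_p)(e_{a_i}-e_p)^\top=\sum_i(e_{a_i}-\bar a)(e_{a_i}-\bar a)^\top+k(e_p-\bar a)(e_p-\bar a)^\top.\tag{3}$$
The star–mesh transform drops the last term. Put $z_i=L_{H/p}^{\dagger/2}(e_{a_i}-\bar a)$. Then $\sum_i z_i=0$ and $\Sigma\preceq I$. Each $z_i$ is an average of vectors with squared norms $R_H(a_i,a_j)$, so $\|z_i\|^2\le r$. Moreover,
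$$\Delta=L_{H/p}^{\dagger/2}(L_{H'}-L_{H/p})L_{H/p}^{\dagger/2}.$$
Call the deletion *good* if $L_{H'}\succeq\frac12L_{H/p}$. A good deletion leaves the graph connected.

**Lemma B.4.** *The deletion is good except with probability $ne^{-1/(512r)}$.*

*Proof.* If it is not good, then $\Delta$ has an eigenvalue below $-1/2$. So does $\Delta-\mathbb E\Delta$, because $\mathbb E\Delta\succeq0$. Apply Markov's inequality and Lemma B.3(a) with $A=0$ and $s=-1/(128r)$. ∎

We use two energies, one for each direction of the resistance bound. Fix distinct vertices $u,v$, a number $\lambda>0$, and a function $g$ on the vertices with values in $[0,1/4]$. Define
$$F(H)=\min\Big\{\sum_e\varphi(\theta_e):\ \theta\text{ has net outflow }\lambda(e_u-e_v)\Big\},\qquad D(H)=\sum_e\varphi\big((\nabla g)_e\big).$$
The minimum is attained at a unique flow, since $\varphi$ is strictly convex and tends to infinity. Let $F_p$ and $D_p$ be the contributions of the edges at $p$ to these sums.

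**Lemma B.5.** *Let $\delta=2F(H)/\lambda$. The minimizing flow satisfies $\tanh\theta=\nabla f$ for some function $f$, and $|\tanh\theta_e|\le\delta$ on every edge. If $\delta\le1$, then*
$$(1-\delta^2)\,\tfrac12\lambda^2R_H(u,v)\le F(H)\le\tfrac12\lambda^2R_H(u,v),$$
*and the upper bound holds for every $\delta$.*

*Proof.* By optimality, $\tanh\theta$ is orthogonal to all circulations, so it is a gradient $\nabla f$. Each $\theta_e$ is a positive multiple of $(\nabla f)_e$. Hence $f$ is harmonic outside $\{u,v\}$ for some positive edge weights, and its values lie between $f(v)$ and $f(u)$. By Lemma A.4,
$$\lambda(f(u)-f(v))=\sum_e\theta_e\tanh\theta_e\le2F(H).$$
This gives $|\tanh\theta_e|\le\delta$. The two bounds on $F(H)$ now follow from Lemmas A.1 and A.4. ∎

The next lemma is the main step. Fix $\gamma=10^{-5}$.

**Lemma B.6.** *Let $p\notin\{u,v\}$.*

*(a) We have $\mathbb Ee^{\gamma(D(H')-D(H))}\le e^{rD_p}$.*

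*(b) If $2F(H)/\lambda\le1/4$ and $rF(H)\le1/2000$, then $\mathbb E\big[e^{\gamma(F(H')-F(H))}\mathbf 1_{\rm good}\big]\le e^{rF_p}$.*

*Proof.* Both parts use one consequence of Lemma B.2. Let $|y_i|\le1/4$ and $Q=\sum_{i<j}y_i^2y_j^2$. Suppose that $|K_{ij}|\le4|y_iy_j|$ and $\sum_{i<j}K_{ij}\le P-Q/6$. Then for $0\le s\le2\gamma$,
$$\log\mathbb Ee^{sX}\le\frac{s(P-Q/6)}{k-1}+\frac{2880s^2Q}k\le\frac{sP}{k-1}.\tag{4}$$

(a) Let $y_i=\tanh(g(a_i)-g(p))$. By (2) and Lemma A.4,
$$D(H')-D(H)=\sum_{ij\in\sigma}\log(1-y_iy_j)\le X,\qquad K_{ij}=-y_iy_j-\tfrac13y_i^2y_j^2.$$
Since $-\sum_{i<j}y_iy_j\le\frac12\sum_iy_i^2\le D_p$, we may apply (4) with $P=D_p$ and $s=\gamma$. Finally, $\gamma/(k-1)\le r$.

(b) Let $\theta$ and $f$ be as in Lemma B.5. Let $\theta_i$ be the flow from $a_i$ to $p$, and put $y_i=\tanh\theta_i=f(a_i)-f(p)$. Then
$$\sum_i\theta_i=0,\qquad|y_i|\le\tfrac14,\qquad|\theta_i|\le\tfrac{16}{15}|y_i|,\qquad\sum_i\theta_i^2\le3F_p.$$

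*A flow on $H'$.* Let $\tilde\theta$ agree with $\theta$ on the old edges and send $\theta_i-\theta_j$ along each new edge from $a_i$ to $a_j$. If $a_i=a_j$, this amount is zero, because $y_i=y_j$. The net outflow of $\tilde\theta$ is $\lambda(e_u-e_v)-b$, where
$$b=\sum_{ij\in\sigma}(\theta_je_{a_i}+\theta_ie_{a_j}).$$
Since the $\theta_i$ sum to zero, we have $b\perp\mathbf 1$ and $L_{H/p}^{\dagger/2}b=U$, with $U$ as in Lemma B.3(b). If the deletion is good, Lemma A.1 gives a flow $\xi$ in $H'$ with net outflow $b$ and $\|\xi\|^2\le2\|U\|^2$. The flow $\tilde\theta+\xi$ is feasible, so by Lemma A.4,
$$F(H')\le\sum_e\varphi(\tilde\theta_e)+\langle\tanh\tilde\theta,\xi\rangle+\tfrac12\|\xi\|^2.$$

*Its energy.* By (2), the first term equals $F(H)+\sum_{ij\in\sigma}\log(1-y_iy_j)$. For the second term, write $\tanh\tilde\theta=\nabla f+\eta$. The error $\eta$ vanishes on old edges. On a new edge,
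$$\eta_{ij}=\frac{y_i-y_j}{1-y_iy_j}-(y_i-y_j),\qquad\text{so}\qquad|\eta_{ij}|\le\tfrac8{15}|y_iy_j|.$$
We have $\langle\nabla f,\xi\rangle=\langle f,b\rangle=\sum_{ij\in\sigma}(\theta_jy_i+\theta_iy_j)$ and $\langle\eta,\xi\rangle\le\frac12\|\eta\|^2+\frac12\|\xi\|^2$. Since $\frac12(\frac8{15})^2<\frac16$, a good deletion satisfies
$$F(H')-F(H)\le X+2\|U\|^2,\qquad K_{ij}=\theta_jy_i+\theta_iy_j-y_iy_j-\tfrac16y_i^2y_j^2.$$

*Its expectation.* We have $|K_{ij}|\le4|y_iy_j|$. From $\sum_i\theta_i=0$ and $\theta_iy_i\ge y_i^2$,
$$\sum_{i<j}K_{ij}\le-\sum_i\theta_iy_i+\tfrac12\sum_iy_i^2-Q/6\le-Q/6.$$
So (4) gives $\mathbb Ee^{2\gamma X}\le1$. Lemma B.3(b) applies with $\nu\le3rF_p\le1/512$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb Ee^{\gamma X+2\gamma\|U\|^2}\le\big(\mathbb Ee^{4\gamma\|U\|^2}\big)^{1/2}\le\big(\mathbb Ee^{\|U\|^2}\big)^{2\gamma}\le e^{1548\gamma rF_p}\le e^{rF_p}.\qquad∎$$

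### B.3 Proof of Theorem 4.2

Write $\rho=\rho(G)$, and set $B=32\log n/(\gamma\varepsilon)$ and $r=2\rho$. With $c=10^{-11}$, the hypothesis gives $B\rho\le\varepsilon/8000$.

*The energies.* For each pair $u\ne v$, with $R=R_G(u,v)$, define $F$ and $D$ as follows. Take $\lambda=\sqrt{2B/R}$. Take $g$ harmonic in $G$ outside $\{u,v\}$, with $g(u)=\kappa:=\sqrt{2BR}$ and $g(v)=0$. Its values lie in $[0,\kappa]\subseteq[0,1/4]$. These choices stay fixed as vertices are deleted. By Lemmas B.5 and A.4, $F(G)\le B$ and $D(G)\le\kappa^2/(2R)=B$.

Call a graph $H$ on a subset of the vertices *safe* if it is connected and both energies of every pair in $H$ are at most $(1+\varepsilon/4)B$. In a safe graph,
$$(2F(H)/\lambda)^2\le8B\rho\le\varepsilon/1000,\qquad rF(H)\le4B\rho\le1/2000.$$
Lemma B.5 then gives
$$R_H(u,v)\le\frac{1+\varepsilon/4}{1-\varepsilon/1000}R\le(1+\varepsilon)R.$$
Lemmas A.1 and A.4 give $D(H)\ge(1-\kappa^2)\kappa^2/(2R_H(u,v))$, and hence
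$$R_H(u,v)\ge\frac{1-\kappa^2}{1+\varepsilon/4}R\ge(1-\varepsilon)R.$$
So a safe graph satisfies the resistance claim and has $\rho(H)\le r$. It also meets the hypotheses of Lemmas B.4 and B.6 for every pair.

*A fixed deleted set.* Fix $S$, and let $s=|S|\le n-2$. By Lemma 4.1 we may delete $S$ in uniformly random order, obtaining graphs $H_0=G,H_1,\dots,H_s$. Fix a pair $u,v$ and one of its energies $\mathcal E\in\{F,D\}$. Let $\mathcal A_t$ be the event that $H_0,\dots,H_{t-1}$ are safe, the first $t$ deletions are good, and $u,v\in H_t$. Put $M_t=e^{\gamma\mathcal E(H_t)}$ on $\mathcal A_t$, and $M_t=0$ otherwise.

Condition on the first $t$ steps. Unless $\mathcal A_t$ holds and $H_t$ is safe, we have $M_{t+1}=0$. In the remaining case, $\sum_p\mathcal E_p\le2\mathcal E(H_t)\le4B$, and each $r\mathcal E_p$ is at most one. The next vertex $p$ is uniform among the $s-t$ remaining vertices of $S$, and $p\in\{u,v\}$ contributes zero. By Lemma B.6, the conditional expectation of $M_{t+1}$ is at most
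$$\frac{M_t}{s-t}\sum_p(1+2r\mathcal E_p)\le M_t\Big(1+\frac{16\rho B}{s-t}\Big)\le M_t\Big(1+\frac1{s-t}\Big).$$
These factors multiply to at most $s+1\le n$, so $\mathbb EM_t\le ne^{\gamma B}$. By Markov's inequality,
$$\Pr\big[\mathcal A_t\text{ and }\mathcal E(H_t)>(1+\varepsilon/4)B\big]\le ne^{-\gamma\varepsilon B/4}=n^{-7}.$$

If $H_s$ is unsafe, consider the first step that is not good or that produces an unsafe graph. It starts from a safe graph. The probability that such a step exists and is not good is at most $n^2e^{-1/(1024\rho)}\le n^{-4}$, by Lemma B.4. If it is good, then the displayed event occurs for some time, pair and energy, and there are at most $n^3$ such choices. So $G_S$ is safe except with probability $2n^{-4}$.

*All prefixes.* A union bound over at most $n$ prefixes proves the resistance claim with probability at least $1-n^{-2}$. The graphs $G_S$ and $G/S$ have the same degrees, so the claim about commute times follows. By (1), each hitting time changes by at most
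$$\tfrac32\varepsilon\operatorname{vol}(G/S)\,\rho(G/S)\le3\varepsilon\,h_{\max}(G/S).\qquad∎$$

## C Missing Proofs

**Proof of Lemma 4.1.** View the edges of $G$ as a perfect matching of the edge ends. Give every vertex $x$ an independent uniform perfect matching $\sigma_x$ of its own ends. The union of the edge matching with the $\sigma_x$, $x\in S$, consists of cycles and of paths between ends outside $S$. Let $\widehat G_S$ have one edge for each such path. This definition involves no order.

To pass from $\widehat G_S$ to $\widehat G_{S\cup\{p\}}$, follow $\sigma_p$ and the loops at $p$ alternately. This induces a perfect matching of the non-loop ends at $p$. The matching $\sigma_p$ is independent of $(\sigma_x)_{x\in S}$, and its law is invariant under permutations of these ends. Hence the induced matching is uniform. So along any order, the graphs $\widehat G_S$ evolve exactly as under `MPatch`. ∎

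**Proof of Theorem 4.3.** We may assume that $\alpha$ is a positive integer. Let
$$d=\lfloor c_\alpha\varepsilon^{-2}\log n\rfloor,\qquad m=2\alpha d,\qquad q=\lceil1024\varepsilon^2m\rceil.$$
Choose $c_\alpha$ so small that $\frac12 3^{-4q}\ge n^{-1/3}$ for large $n$. Then choose $\varepsilon_0\le1/100$ so small that $\varepsilon d/2\ge\log n$. Note that $q\le m$.

*The graph.* Attach $\lceil\sqrt n\rceil$ gadgets to a common root $o$. A gadget has vertices $u,p,x_1,\dots,x_d$ and its own independent signs $\zeta_1,\dots,\zeta_d$. Join each $x_i$ to $p$ by two edges. Join it by $2d^2$ edges to $u$ if $\zeta_i=1$, and to $o$ otherwise. All degrees are even, and there are at most $n$ vertices for large $n$. We delete the vertex $p$ of every gadget.

Call a gadget *balanced* if its average sign satisfies $\bar\zeta^2\le\varepsilon$. By Hoeffding's inequality, this fails with probability at most $2e^{-\varepsilon d/2}\le2/n$. In a balanced gadget, the series and parallel laws give
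$$R(u,o)=\frac{2(1+d^{-2})}{d(1-\bar\zeta^2)},$$
and every vertex is at resistance $O(1/d)$ from $o$. If all gadgets are balanced, the graph is therefore connected and $\rho\le C\varepsilon^2/\log n$.

*The effect of a patch.* The rule sees only stars, so its patches are independent of all the signs. Condition on the patches. In one gadget, let the patch have weights $w_{ij}$ on at most $m$ non-loop edges, with total weight $W$. If $W=0$, then $u$ is cut off from $o$, and we set $X=0$. Otherwise, the weight crossing between the two sides is
$$X=\tfrac W2(1-Z),\qquad Z=\tfrac1W\sum_{i<j}w_{ij}\zeta_i\zeta_j.$$
The new resistance between $u$ and $o$ lies in $[1/X,\ 1/X+d^{-2}]$. The lower bound comes from contracting each side. The upper bound comes from routing $w_{ij}/X$ through each crossing edge. Therefore, if a balanced gadget keeps $R(u,o)$ within a factor $1\pm\varepsilon$, then
$$X\in J:=\big[(1-3\varepsilon)d/2,\ (1+3\varepsilon)d/2\big].$$

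*Anticoncentration.* We claim that $\Pr[X\notin J]\ge n^{-1/3}$ for large $n$. We may assume $\Pr[X\notin J]\le\varepsilon$. Since $0\le X\le2\mathbb EX$, this gives
$$(1-\varepsilon)(1-3\varepsilon)\tfrac d2\le\mathbb EX\le\tfrac{1+3\varepsilon}{1-2\varepsilon}\cdot\tfrac d2.$$
Hence $X\in J$ implies $|Z|=|X/\mathbb EX-1|\le8\varepsilon$.

Every monomial in the expansion of $Z^{2q}$ has nonnegative expectation. So $\mathbb EZ^{2q}$ can only decrease if the products $\zeta_i\zeta_j$ are replaced by independent signs. The resulting moment is a convex symmetric function of $m$ weights that sum to one, after padding with zeros. It is therefore smallest at equal weights. Counting only the terms in which $q$ distinct signs each appear twice,
$$\mathbb EZ^{2q}\ge m^{-2q}\binom mq\frac{(2q)!}{2^q}\ge\Big(\frac q{4m}\Big)^q\ge(16\varepsilon)^{2q}.$$
Lemma A.3 gives $\|Z\|_{4q}\le3\|Z\|_{2q}$. The Paley–Zygmund inequality for $Z^{2q}$ then yields
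$$\Pr[|Z|>8\varepsilon]\ge(1-4^{-q})^2\,3^{-4q}\ge n^{-1/3},$$
which proves the claim.

Given the patches, the gadgets are independent. So with probability $1-o(1)$, all gadgets are balanced and at least one has $X\notin J$. By averaging, there is a fixed choice of balanced signs on which the rule fails with probability at least $1/2$. ∎

**Proof of Theorem 4.4.** Fix $S$ with $s=|S|$ and delete it in uniformly random order $p_1,\dots,p_s$, obtaining $H_0=G,\dots,H_s$. Pad all Laplacians with zeros to size $n\times n$, and define
$$\widehat L_t=L_G+\sum_{j\le t}\big(L_{H_j}-L_{H_{j-1}/p_j}\big)=L_{H_t}+\sum_{j\le t}\big(L_{H_{j-1}}-L_{H_{j-1}/p_j}\big).$$
Each term of the last sum is the rank-one matrix in (3), so $L_{H_t}\preceq\widehat L_t$. Given a function on $H_t$, assign to $p_t,\dots,p_1$ in turn the average over its neighbors at the time of its deletion. This makes all the rank-one terms vanish. Hence $L_{H_t}$ is the Schur complement of $\widehat L_t$.

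Let $Z_t=L_G^{\dagger/2}(\widehat L_t-L_G)L_G^{\dagger/2}$. Schur complements preserve the semidefinite order, so it suffices to show $\|Z_s\|\le\varepsilon$. Let $\tau$ be the first time at which $\|Z_t\|>\varepsilon$.

Suppose $t<\tau$. Then $H_t$ is connected and $\rho(H_t)\le2\rho$, so $1/(k-1)\le4\rho$ at every vertex $p$. Apply Lemma B.3(a) to the vectors $z_i=L_G^{\dagger/2}(e_{a_i}-\bar a)$, whose squared norms are at most $\rho$. Write $\Sigma_p$ for the resulting matrix $\Sigma$. By (3),
$$\sum_p\Sigma_p\preceq2L_G^{\dagger/2}L_{H_t}L_G^{\dagger/2}\preceq3I.$$
Let $\mu=\pm8\log n/\varepsilon$ and $\eta=32\mu^2\rho+4|\mu|\rho$. The hypothesis gives $\eta\le1/6$. Conditioned on the past and on $p_{t+1}=p$, Lemmas B.3(a) and A.2 give
$$\mathbb E\operatorname{tr}e^{\mu Z_{t+1}}\le\operatorname{tr}e^{\mu Z_t+\eta\Sigma_p}\le\operatorname{tr}\big(e^{\mu Z_t}(I+2\eta\Sigma_p)\big).$$
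Averaging over $p$ bounds this by $(1+\frac1{s-t})\operatorname{tr}e^{\mu Z_t}$. Therefore $\mathbb E[\operatorname{tr}e^{\mu Z_t}\mathbf 1_{\tau\ge t}]\le n^2$.

If $\tau=t$, the trace exceeds $n^8$ for one of the two signs of $\mu$. So $\Pr[\tau=t]\le2n^{-6}$. A union bound over $t$ and over the prefixes finishes the proof. ∎

**Proof of Corollary 4.5.** The sampling step is analyzed as in [SS11]. Let $W$ be the total edge weight, so that $\mathbb EL_H=\frac{2m}WL_G$. After normalization by this mean, a draw of the edge $xy$ contributes a matrix of norm $WR_G(x,y)/m$. By the commute time identity, this is at most $h_{\max}(G)/m$. By Lemma A.2, except with probability $n^{-2}$,
$$(1-\varepsilon)\tfrac{2m}WL_G\preceq L_H\preceq(1+\varepsilon)\tfrac{2m}WL_G.$$
On this event, the degrees of $H$ are $(1\pm\varepsilon)\frac{2m}W$ times those of $G$, which gives the edge count. The resistances of $H$ are $(1\pm2\varepsilon)\frac W{2m}$ times those of $G$. In particular $\rho(H)\le h_{\max}(G)/m\le c\varepsilon^2/\log n$, so Theorem 4.2 applies to $H$.

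Each product of a degree and a resistance in (1) is then the same for $H_S$ and $G/S$ up to a factor $1\pm O(\varepsilon)$. The total error is $O(\varepsilon)\operatorname{vol}(G/S)\rho(G/S)=O(\varepsilon)\,h_{\max}(G/S)$. ∎
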